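# A Complexity Dichotomy for Small Decision Tree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a decision tree (DT) of smallest size or depth is fixed-parameter tractable (FPT) in that size or depth together with the maximum Hamming distance between differently labeled examples, provided that every test compares a feature with a threshold. We determine for which other kinds of tests this is true. For an arbitrary language of tests of finite VC dimension, the answer depends on two configurations, hollow stars and double ladders. If both have bounded order, then the problem is FPT and a Helly theorem holds: data without a small DT contain a bounded number of examples without one. Otherwise, the Helly theorem fails and the problem encodes CLIQUE at constant Hamming distance. This gives W[1]-hardness whenever the configurations can be generated in polynomial time. For ordinary threshold trees, we deduce an FPT/W[1] dichotomy for all monotone subadditive parameters of the data and identify the most general tractable one.

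## 1 Introduction

A decision tree is easy to interpret only while it is small, and finding a smallest tree is NP-hard (Hyafil and Rivest 1976). Ordyniak and Szeider (2021) asked which properties of the data make this task tractable. They considered two problems.

MINIMUM DECISION TREE SIZE (DTS): given positive and negative examples and an integer $s$, decide whether some DT with at most $s$ tests classifies all examples correctly.

MINIMUM DECISION TREE DEPTH (DTD): the same question with a bound $d$ on the number of tests along every root-to-leaf path.

Write $sol$ for $s$ or $d$. Ordyniak and Szeider showed that both problems are W[2]-hard parameterized by $sol$. They then introduced the *maximum difference* $\delta_{\max}$, the largest number of features on which a positive and a negative example disagree. They proved fixed-parameter tractability in $sol$, $\delta_{\max}$ and the domain size, and conjectured that the domain size can be dropped. Eiben et al. (2023) proved this conjecture. Other work treats data with few features (Kobourov et al. 2023), faster branching and other model types (Komusiewicz et al. 2023; Ordyniak et al. 2024), outliers (Gahlawat and Zehavi 2024), and rank-width (Dabrowski et al. 2024).

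These results concern particular parameters and one kind of test, the threshold. A tree may also ask whether a category belongs to a list, whether a diagnosis falls under a node of a taxonomy, or whether a time lies in a window. We ask where tractability ends, both over all kinds of tests and over a broad class of parameters.

Our main result (Theorem 13) classifies all *split languages*, that is, all specifications of the tests allowed on a single feature, of finite VC dimension. We call a language *tame* if its hollow stars and double ladders, defined in Section 2, have bounded order.

- For a tame language, DTS and DTD are FPT in $sol+\delta_{\max}$. Moreover, every no-instance contains a no-instance whose number of examples is bounded in terms of these parameters.
- For every other language, no such bound exists, and both problems encode CLIQUE with $\delta_{\max}\le14$.

The second case gives W[1]-hardness whenever the offending configurations can be generated in polynomial time. For the remaining languages, it excludes FPT algorithms under a circuit version of FPT $\ne$ W[1]. Table 1 lists some consequences.

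| Allowed tests on a value $x$ | Complexity in $sol+\delta_{\max}$ |
|---|---|
| $x\le t$ | FPT (Eiben et al. 2023) |
| $x$ lies below a given node of a taxonomy | FPT |
| $x\le t$, with at most $c$ exceptional values | FPT |
| $x\in A$ with $\lvert A\rvert\le c$ | FPT |
| $x\in A$ with $\lvert A\rvert=2$ | W[1]-hard |
| $t\le x\le t'$ | W[1]-hard |
| $x\in\mathbb Z^2$ lies in a given half-plane | W[1]-hard |

Table 1: Instances of the dichotomy. Here $c$ is a constant and $A$ ranges over subsets of the feature's domain.

Our second result (Theorem 14) returns to thresholds. It covers every parameter that is monotone under simplifying the data and subadditive over sets of features. Such a parameter gives fixed-parameter tractability together with $sol$ if it bounds one invariant, the *crossing difference*. Otherwise the problems are W[1]-hard.

The positive results rest on a structural fact. In a tame language, every long sequence of tests has a long subsequence that agrees with a nested family of tests, apart from a bounded number of deviations per value. Nested tests and sparse disagreement are the two properties exploited by Ordyniak and Szeider, so in this sense they account for every tractable language.

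Several ingredients come from earlier work. Hollow stars were defined by Bousquet et al. (2020) to study the sample complexity of proper learning, following Kane et al. (2019). Closest to our result is the work of Cheng, Mock, and Rossmanith (2026), which builds on Fabiański et al. (2019). They characterize a Helly property for DOMINATING SET by the absence of large co-matchings and double ladders, derive an FPT algorithm, and show that some class becomes hard when either condition is dropped. In our setting both outcomes of a test lead to further tests, tame languages may contain arbitrarily large co-matchings, and the lower bound applies to every language that is not tame. Further sources are credited where they are used.

## 2 Preliminaries

**Split languages.** A *split system* $(D,H)$ consists of a finite set $D$ of values and a set $H$ of functions $D\to\{0,1\}$, called *splits*. We require that $H$ contains both constants and is closed under $h\mapsto1-h$. Neither convention affects the size or depth of an optimal tree.

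A *split language* $\Gamma$ is a class of split systems closed under renaming values and restricting to subsets of $D$. It need not be closed under removing splits. Its VC dimension is the supremum of the sizes of the sets on which one of its systems induces all 0/1 functions. If this dimension is $v$, then $|H|\le(|D|+1)^v$ by the Sauer–Shelah lemma.

**Classification problems.** A *classification instance* (CI) over $\Gamma$ has a finite set of features. Each feature $f$ comes with an explicitly listed system $(D_f,H_f)\in\Gamma$. The CI is a set $E=E^+\uplus E^-$ of examples, where an example $e$ assigns a value $e(f)\in D_f$ to each feature. For input instances we assume that both labels occur. Any two examples then disagree on at most $2\delta_{\max}$ features.

A CI defines a split system $(E,H_E)$, whose splits are the functions $e\mapsto h(e(f))$ with $h\in H_f$. We say that $f$ *induces* these splits.

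**Decision trees.** Every inner node of a DT has a 0-child and a 1-child, and carries a feature $f$ and a split $h\in H_f$. It sends an example $e$ to its $h(e(f))$-child. Leaves are positive or negative. A DT *for* $E$ sends every example to a leaf with that example's label. Size and depth count inner nodes. We write DTS($\Gamma$) and DTD($\Gamma$) for the problems over $\Gamma$. The language of thresholds gives DTS and DTD.

We say that $\Gamma$ has the *Helly property* for size if there is a function $g$ such that every CI over $\Gamma$ with no DT of size at most $s$ has a subset of at most $g(s,\delta_{\max})$ examples with no such DT. The definition for depth is analogous.

**Stars and ladders.** A split $h$ *realizes* a set of labeled values $(x,b)\in D\times\{0,1\}$ if $h(x)=b$ for all of them. A *hollow star* of order $m$ is a set of $m$ distinct labeled values $x_1,\dots,x_m$ that no split realizes, although for each $i$ some *witness* $h_i$ realizes all of them except $x_i$. Both labels occur in a hollow star, since constants are splits.

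Let $\eta$ be the least integer, at least 2, that bounds the orders of all hollow stars. A minimal unrealized set is either a hollow star or a pair $\{(x,0),(x,1)\}$. Hence:

> (∗) A set of labeled values is realized if each of its subsets of size at most $\eta$ is realized.

A *double ladder* of order $m$ consists of values $a_1,\dots,a_m,b_1,\dots,b_m$ and splits $h_0,\dots,h_m$ such that
$$h_i(a_j)=1\iff j\le i,\qquad h_i(b_j)=1\iff j>i.$$
Any $q+1$ of these splits form, with suitable values, a double ladder of order $q$. Let $\lambda$ be the largest order of a double ladder. A language is *tame* if $\eta$ and $\lambda$ are bounded on it.

Two splits $h,h'$ *cross* if $(h(x),h'(x))$ takes all four possible values. The *crossing difference* $\chi$ is the largest number of pairwise crossing splits that all separate the same two values. We write $\eta(E)$, $\lambda(E)$ and $\chi(E)$ for the invariants of $(E,H_E)$. They do not increase when examples are removed.

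**Observation 1.** *Every split system satisfies $\eta\le2\chi+2$ and $\lambda\le\chi$, and has VC dimension at most $2\lambda+1$.*

*Proof.* In a hollow star, fix two values with different labels. At least half of the other values share a label. Their witnesses cross pairwise and separate the fixed pair. In a double ladder, $h_1,\dots,h_m$ cross pairwise and separate $a_1$ from $b_1$. Finally, a shattered set of $2m$ values carries a double ladder of order $m$. □

**Observation 2.** *The first four languages in Table 1 are tame. The last three have hollow stars or double ladders of every sufficiently large order, computable in time polynomial in the order.*

*Proof.* No two thresholds cross, and neither do two subtrees of a taxonomy. Observation 1 therefore covers the first two languages.

Consider thresholds with $c$ exceptions. For each of the two directions of a threshold, form the bipartite graph of differently labeled pairs that appear in the wrong order. If a labeled set is unrealized, neither graph has a vertex cover of size $c$. By König's theorem both have matchings of size $c+1$, and the matched values are already unrealized. Thus $\eta\le4c+4$. Two splits $h_i,h_j$ of a double ladder that have the same direction satisfy $|i-j|\le2c$, so $\lambda\le4c+1$.

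For $|A|\le c$, a labeled set is realized exactly when one label occurs at most $c$ times. Hence $\eta\le2c+2$ and $\lambda\le c$.

For $|A|=2$ and $|D|\ge4$, labeling one value 1 and all others 0 gives a hollow star. For intervals, the windows of $m$ consecutive values in $b_1<\dots<b_m<a_1<\dots<a_m$ form a double ladder. On points of a parabola, half-planes induce the intervals and their complements. □

### 2.1 Parameterized Complexity

We use the standard notions (Downey and Fellows 2013). A problem is FPT if instances $I$ with parameter $k$ can be solved in time $g(k)\|I\|^{O(1)}$. CLIQUE, parameterized by the clique size, is W[1]-complete.

An arbitrary language may have hollow stars only of very sparse orders. To cover such languages too, we use a non-uniform, almost-everywhere strengthening of FPT $\ne$ W[1].

> **Hypothesis C.** There are no function $g$ and constant $c$ such that, for infinitely many $n$ and all $k$, circuits of size $g(k)n^c$ decide whether an $n$-vertex graph has a $k$-clique.

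## 3 Hardness Results

For $n\ge2$, an *$n$-obstruction* is a split system with a marked hollow star of order at least $2n+1$ or a marked double ladder of order $n+1$. A language has *constructible obstructions* if an $n$-obstruction in it can be computed in time polynomial in $n$.

**Theorem 3.** *Let $\Gamma$ have finite VC dimension and not be tame. The following hold even for instances with $\delta_{\max}\le14$.*

1. *The Helly property fails for size and for depth.*
2. *If $\Gamma$ has constructible obstructions, then* DTS($\Gamma$) *and* DTD($\Gamma$) *are* W[1]*-hard parameterized by $sol$ plus the number of features.*
3. *Under Hypothesis C, neither problem is FPT for this parameter.*

An obstruction may have many splits besides the marked ones, and we know nothing about them. The reduction must be sound whichever splits the tree uses. We first force the structure of the tree and then constrain its splits.

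Fix a system $(D,H)$ and two values $\mathbf0,\mathbf1\in D$ that some split separates. A split is *normal* if $h(\mathbf0)=0$ and $h(\mathbf1)=1$. A *skeleton* $S$ is a rooted tree in which every inner node has a 0-child and a 1-child, and every root-to-leaf path has at most two 1-edges. An *assignment* gives each inner node $v$ a normal split $h_v$.

A *prohibition* is a set of at most four triples $(v,x,b)$, with distinct inner nodes $v$, values $x\in D$ and bits $b$, that satisfies two conditions:

- The edges from the nodes $v$ to their respective $b$-children lie on one root-to-leaf path.
- Some triple has $(x,b)\notin\{(\mathbf0,0),(\mathbf1,1)\}$.

An assignment *violates* the prohibition if $h_v(x)=b$ for all its triples.

**Lemma 4.** *Given $(D,H)$, $S$ and a set $\Pi$ of prohibitions, one can compute in polynomial time a CI $E=E_0\cup\{e_\pi:\pi\in\Pi\}$ and integers $s,d$ that depend only on $S$. The CI has $s$ features, all with system $(D,H)$, and $\delta_{\max}\le14$. For every $\Pi'\subseteq\Pi$, the following are equivalent for $E'=E_0\cup\{e_\pi:\pi\in\Pi'\}$:*

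*(a) some assignment violates no prohibition in $\Pi'$;*

*(b) $E'$ has a DT of size at most $s$;*

*(c) $E'$ has a DT of depth at most $d$.*

*Proof.* Let $dep(v)$ be the distance of $v$ from the root, and put $d=2+\max_v dep(v)$. Each inner node $v$ owns one feature $f_v$. Each leaf $\ell$ owns a set $Y_\ell$ of $d-dep(\ell)\ge2$ features. Let $s$ be the total number of features. Write $F_v$ for the set of features owned by the subtree rooted at $v$, and $\ell(v)$ for the leaf reached from $v$ along 0-edges.

An example is *Boolean* if all its values are $\mathbf0$ or $\mathbf1$. We identify it with the set of its features of value $\mathbf1$. The features $f_v$ route a Boolean example to a leaf $\ell$ of $S$. We label the example positive if it contains a feature of $Y_\ell$, and negative otherwise. Let $E_0$ consist of all Boolean examples with at most four elements.

For a node $v$, let $z_v$ be the set of all $f_u$ such that the path from the root to $v$ leaves $u$ by its 1-edge. Then $|z_v|\le2$, and $z_v$ is a negative example routed to $\ell(v)$.

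For $\pi\in\Pi$, let $w$ be the lower end of its deepest edge. We obtain the positive example $e_\pi$ from $z_w$ as follows. For every $(v,x,b)\in\pi$, set $f_v$ to $x$, and set one feature of $Y_{\ell(v')}$ to $\mathbf1$, where $v'$ is the $(1-b)$-child of $v$.

Route $e_\pi$ through $S$ using any assignment. If $\pi$ is violated, then $e_\pi$ reaches $\ell(w)$, and it has value $\mathbf0$ on all of $Y_{\ell(w)}$. Otherwise it reaches one of the leaves $\ell(v')$, and it has value $\mathbf1$ on a feature of that leaf. If $e_\pi$ is Boolean, the second condition on prohibitions puts us in the latter case, so its label agrees with $E_0$. Positive examples have at most ten values other than $\mathbf0$, and negative examples have at most four. Thus $\delta_{\max}\le14$.

Assume (a). Test $f_v$ with $h_v$ at each inner node of $S$, and replace each leaf $\ell$ by a path of normal tests computing the disjunction of $Y_\ell$. This is a DT for $E'$ of size $s$ and depth $d$.

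Conversely, let $T$ be a DT as in (b) or (c). A node of $T$ *reads* $f$ if it tests $f$ with a split separating $\mathbf0$ from $\mathbf1$. By exchanging children, we may assume that all such splits are normal. Two examples of $E_0$ with different labels must part at a node that reads a feature on which they differ.

*Claim 1. For every node $v$ of $S$, the path of $z_v$ in $T$ reads at least $d-dep(v)$ features of $F_v$, including all of $Y_{\ell(v)}$.*

For $y\in Y_{\ell(v)}$, the example $z_v\cup\{y\}$ is positive, so the path reads $y$. Next let $u$ be an inner node on the path from $v$ to $\ell(v)$, let $u'$ be its 1-child, and fix $y\in Y_{\ell(u')}$. The example $z_v\cup\{f_u,y\}$ is positive, so the path reads $f_u$ or $y$. All features obtained in this way are distinct. Their number is $|Y_{\ell(v)}|+dep(\ell(v))-dep(v)=d-dep(v)$.

*Claim 2. In case (b), every feature is read at exactly one node, and there are no other inner nodes.*

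The features of leaves are read by Claim 1. Let $v$ have children $v',v''$, and let $y\in Y_{\ell(v')}$. The examples $z_{v'}\cup\{y\}$ and $z_{v''}\cup\{y\}$ have different labels and differ only on $f_v$. So all $s$ features are read, and $T$ has at most $s$ inner nodes.

*Claim 3. For every node $v$ of $S$, the tree $T$ has a node $t_v$ in the same position. If $v$ is an inner node, then $t_v$ reads $f_v$.*

We use induction from the root. If the claim holds for the proper ancestors of $v$, then $t_v$ exists and is reached by every Boolean example that agrees with $z_v$ on their features. By Claim 1, $t_v$ is not a leaf. Let $v$ be an inner node.

In case (c), the features from Claim 1 use up the whole remaining depth on the path of $z_v$. Hence $t_v$ reads some $f\in F_v$. Suppose $f\ne f_v$. Let $v'$ be the child with $f\in F_{v'}$, and let $v''$ be the other child. By Claim 1 for $v''$, all tests strictly below $t_v$ on the path of $z_{v''}$ read features of $F_{v''}$. Choose $y\in Y_{\ell(v')}\setminus\{f\}$. The positive example $z_{v'}\cup\{y\}$ differs from the negative example $z_{v''}$ only on $f_v$ and $y$. Neither feature is tested on that path, a contradiction.

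In case (b), suppose that $t_v$ reads $f\ne f_v$. By Claim 2, $f$ is not owned by an ancestor of $v$. Let $v'$ be a child with $f\notin F_{v'}$, let $v''$ be the other child, and let $Z$ be $\emptyset$ or $\{f\}$. Consider the examples $z_{v'}\cup Z$ and $z_{v''}\cup Z$. The first is negative. If the second is also negative, add the same feature of $Y_{\ell(v')}$ to both. We obtain two examples of $E_0$ that have different labels and differ only on $f_v$. Both go to the 0-child of $t_v$ if $Z=\emptyset$, and both go to its 1-child otherwise. Thus $f_v$ is read in both subtrees of $t_v$, contradicting Claim 2. This proves Claim 3.

For a leaf $\ell$ of $S$, the path of $z_\ell$ from $t_\ell$ onwards tests only features of $Y_\ell$. In case (c), these features use up the remaining depth. In case (b), every other feature is read outside the subtree of $t_\ell$ by Claims 1 and 3, and Claim 2 applies.

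Let $h_v$ be the split at $t_v$. If this assignment violated some $\pi\in\Pi'$, then $e_\pi$ would reach $t_{\ell(w)}$ and continue along the path of the negative example $z_{\ell(w)}$. This is impossible, so (a) holds. □

**Lemma 5.** *Given an $n$-obstruction, a graph $G$ on $\{1,\dots,n\}$ and $k\ge2$, one can compute in polynomial time values $\mathbf0,\mathbf1$, a skeleton with $O(k)$ nodes and a set of prohibitions, such that some assignment violates none of them if and only if $G$ has a $k$-clique.*

*Proof.* Call $(p,q,i,j)$ a *conflict* if $1\le p<q\le k$ and $i,j$ are equal or non-adjacent vertices. We use one prohibition per conflict, together with auxiliary prohibitions.

*Hollow star.* After complementing the labels if necessary, at least $n+1$ values have label 1. Name $n+1$ of them $a_1,\dots,a_n,\mathbf1$, and let $\mathbf0$ be a value with label 0. The inner nodes of the skeleton form a path $u_1,\dots,u_k$ of 0-edges.

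For every $p$ and every value $x\notin\{a_1,\dots,a_n\}$ of the star, with label $b$, prohibit $\{(u_p,x,1-b)\}$. For every conflict, prohibit
$$\{(u_p,a_i,0),\ (u_q,a_j,0)\}.$$

Suppose that an assignment violates nothing. No split realizes the star, so for each $p$ there is an $i_p$ with $h_{u_p}(a_{i_p})=0$. The conflict prohibitions make $i_1,\dots,i_k$ a clique.

Conversely, given any vertices $i_1,\dots,i_k$, assign to $u_p$ the witness for $a_{i_p}$. This split is normal. The only violated prohibitions are those of conflicts of the form $(p,q,i_p,i_q)$.

*Double ladder.* Put $\mathbf1=a_1$ and $\mathbf0=b_1$, so that the ladder splits $h_1,\dots,h_n$ are normal. The skeleton has a path of inner nodes $u_1,u_1',\dots,u_k,u_k'$ joined by 0-edges. The 1-child of $u_p$ is a further inner node $u_p''$. All other nodes are leaves. For every $p$ and every $j\le n+1$, prohibit

1. $\{(u_p,a_{n+1},1)\}$,
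2. $\{(u_p,a_j,1),\ (u_p'',a_j,0)\}$,
3. $\{(u_p,b_j,1),\ (u_p'',a_j,1)\}$,
4. $\{(u_p,a_j,0),\ (u_p',a_j,1)\}$.

For every conflict, prohibit
$$\{(u_p,b_i,0),\ (u_p',a_{i+1},0),\ (u_q,b_j,0),\ (u_q',a_{j+1},0)\}.$$

Suppose that an assignment violates nothing. Let $i=i_p$ be the largest index with $h_{u_p}(a_i)=1$. It exists by normality, and $i\le n$ by (1). By (2), $h_{u_p''}(a_i)=1$, so (3) gives $h_{u_p}(b_i)=0$. Since $h_{u_p}(a_{i+1})=0$, (4) gives $h_{u_p'}(a_{i+1})=0$. The conflict prohibitions now make $i_1,\dots,i_k$ a clique.

Conversely, given any vertices $i_1,\dots,i_k$, assign the ladder split $h_{i_p}$ to $u_p$, $u_p'$ and $u_p''$. This violates none of (1)–(4). We have $h_t(b_i)=h_t(a_{i+1})=0$ exactly when $i=t$. So again only the prohibitions of conflicts $(p,q,i_p,i_q)$ are violated. □

*Proof of Theorem 3.* Lemmas 4 and 5 turn $(G,k)$ and an $n$-obstruction into equivalent instances with $s=O(k^2)$, $d=O(k)$ and $s$ features. This proves statement 2.

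Since $\Gamma$ is not tame and is closed under restriction, it contains an $n$-obstruction with at most $2n+2$ values for infinitely many $n$. These systems have size $n^{O(1)}$ because the VC dimension is finite. Hard-wiring them into the reduction turns an FPT algorithm into circuits that contradict Hypothesis C. This proves statement 3.

For statement 1, fix a kind of obstruction that occurs for infinitely many $n$. Take $k=2$ and let $G$ have no edges. The resulting instances are no-instances with constant $s$ and $d$. The $n^2$ conflicts give distinct examples. By Lemma 4 and the converse directions in Lemma 5, removing any one of them leaves a yes-instance. Every subset that is a no-instance therefore contains all $n^2$ of them. □

## 4 Algorithms

We first prove a Helly theorem in terms of $\eta(E)$ and $\lambda(E)$. We then turn it into an algorithm and derive the two classifications.

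### 4.1 A Helly Theorem for Decision Trees

A *shape* is a DT from which the features and splits have been erased, while the leaf labels remain. A shape *fits* $X\subseteq E$ if splits from $H_E$ can be placed at its inner nodes to give a DT for $X$.

**Theorem 6.** *There is a computable function $N(s,\eta,\lambda)$ with the following property. Let $\eta(E)\le\eta$ and $\lambda(E)\le\lambda$, and let $P$ be a shape with at most $s$ inner nodes. If $P$ fits every set of at most $N(s,\eta,\lambda)$ examples of $E$, then $P$ fits $E$.*

Throughout this subsection, splits belong to $H_E$, and
$$r=\lambda+1,\qquad W=2\lambda\eta+1,\qquad c=W+2\lambda.$$
A word $\omega$ *occurs* in a sequence of splits $h_1,\dots,h_M$ if, for some example $e$, it is a not necessarily contiguous subsequence of $h_1(e)\cdots h_M(e)$. The sequence is *nearly monotone* if at least one of $0^r1^r$ and $1^r0^r$ does not occur in it. A *chain* is a nonempty set of splits that is linearly ordered by pointwise comparison.

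Let $R(s,r,M)$ be the least integer such that every coloring of the $2r$-element subsets of a set of that size with $4^s$ colors has a monochromatic subset of size $M$. It exists by Ramsey's theorem.

**Lemma 7.** *Let $M\ge3r$. Suppose that at most $s$ sequences of splits share an index set of size at least $R(s,r,M)$. Then there are $M$ indices on which all these sequences are nearly monotone.*

*Proof.* Color each set of $2r$ indices by recording, for each sequence, which of the two words occur on these indices. Take a monochromatic set of size $M$ and rename its indices $1,\dots,M$ in order.

Suppose that both words occur in one of the resulting sequences $h_1,\dots,h_M$. Then both occur on every set of $2r$ of its indices. For $j=1,\dots,r$, choose examples $a_j$ and $b_j$ that give $0^r1^r$ and $1^r0^r$, respectively, on the indices $j,\dots,j+2r-1$. Each of these windows contains $r,\dots,2r$. For $0\le i\le r$ we obtain $h_{r+i}(a_j)=1$ exactly when $j\le i$, and $h_{r+i}(b_j)=1$ exactly when $j>i$. This is a double ladder of order $r>\lambda$, a contradiction. □

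The next lemma replaces a nearly monotone sequence by splits from a chain. These splits must be available to the tree, which is where we use the bound on hollow stars. Within each block, the argument follows the projection of majority votes by Bousquet et al. (2020).

**Lemma 8.** *Let $h_1,\dots,h_M$ be nearly monotone, where $W$ divides $M$. There are splits $g_1,\dots,g_M$ in a common chain such that every example $e$ has $g_j(e)\ne h_j(e)$ for at most $c$ indices $j$.*

*Proof.* By reversing the sequence if necessary, assume that $1^r0^r$ does not occur. Let $p(e)$ be the position of the $r$-th 1 in $h_1(e)\cdots h_M(e)$, or $\infty$ if there is none. Call $j$ *exceptional* for $e$ if either $j<p(e)$ and $h_j(e)=1$, or $j\ge p(e)$ and $h_j(e)=0$. There are at most $r-1=\lambda$ indices of each kind.

Divide the indices into consecutive blocks of length $W$. For a block $B$, mark $e$ with 1 if $p(e)\le\min B$, and with 0 if $p(e)>\max B$. Otherwise leave $e$ unmarked. If $j\in B$ is not exceptional for a marked example $e$, then $h_j(e)$ equals its mark.

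Any $\eta$ examples have at most $2\lambda\eta<W$ exceptional indices in total. Hence the marks of any $\eta$ marked examples are realized by some $h_j$ with $j\in B$. By (∗), a split $g_B$ realizes all marks for $B$.

If $g_B(e)=1$, then $p(e)\le\max B$, so $e$ is marked 1 for every later block. The splits $g_B$ therefore form a chain. Put $g_j=g_B$ for $j\in B$. An example $e$ is unmarked for at most one block. Outside that block, $g_j(e)\ne h_j(e)$ only at exceptional indices. This gives at most $W+2\lambda=c$ disagreements. □

For chains, the monotonicity behind the threshold search of Ordyniak and Szeider (2021, Lemma 6) yields small certificates.

**Lemma 9.** *Let every inner node of a shape $P$ be given a chain. A choice selects one split from the chain of each inner node. If no choice classifies $X$, then there is a set $O\subseteq X$ that no choice classifies and whose size is at most the number of leaves of $P$.*

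*Proof.* We use induction on $P$. If $P$ is a leaf, take one example with the wrong label.

Otherwise, let $g_1\le\dots\le g_m$ be the chain of the root, and let $P_0,P_1$ be its subtrees. Put $X_t^b=\{e\in X:g_t(e)=b\}$. Call $t$ *$b$-bad* if no choice for $P_b$ classifies $X_t^b$. Every $t$ is 0-bad or 1-bad.

Apply the induction hypothesis to $P_1$ and $X_t^1$ for the least 1-bad $t$, obtaining $O_1$. Apply it to $P_0$ and $X_t^0$ for the greatest 0-bad $t$, obtaining $O_0$. If there is no $b$-bad index, put $O_b=\emptyset$.

As $t$ increases, $X_t^1$ grows and $X_t^0$ shrinks. Hence $O_b\subseteq X_t^b$ for every $b$-bad $t$, and no choice classifies $O=O_0\cup O_1$. □

*Proof of Theorem 6.* Let $M$ be the least multiple of $W$ with $M\ge3r$ and $M>(cs+1)(s+1)$. Put $N=R(s,r,M)$.

Suppose that the theorem fails, and let $X=\{e_1,\dots,e_n\}$ be a minimal subset of $E$ that $P$ does not fit. Then $n>N$. For each $j$ there is a DT $T_j$ of shape $P$ for $X\setminus\{e_j\}$. Let $h_{v,j}$ be its split at the inner node $v$.

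Lemma 7 gives a set $J$ of $M$ indices on which all sequences $(h_{v,j})_j$ are nearly monotone. For each $v$, Lemma 8 gives splits $g_{v,j}$, $j\in J$, that form a chain. No choice from these chains classifies $X$. By Lemma 9, no choice classifies some $O\subseteq X$ with $|O|\le s+1$.

At most $s+1$ indices $j\in J$ have $e_j\in O$. At most $cs(s+1)$ indices have $g_{v,j}(e)\ne h_{v,j}(e)$ for some $v$ and some $e\in O$. By the choice of $M$, some $j\in J$ has neither property. The choice $(g_{v,j})_v$ then routes $O$ exactly as $T_j$ does, and $T_j$ classifies $O$ correctly. This is a contradiction. □

### 4.2 Finding the Tree

**Theorem 10.** *For CIs with arbitrary split systems, finding a DT of size at most $s$ or depth at most $d$, or deciding that none exists, is FPT parameterized by $sol+\eta(E)+\lambda(E)$.*

Checking all subsets of size $N$ would take too long. We instead use iterative reweighting in the style of Clarkson (1995) and Brönnimann and Goodrich (1995).

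We also need the packing theorem of Haussler (1995). For a probability distribution $\mu$ on $E$, define the distance between two splits as the probability that they disagree. If $H_E$ has VC dimension $v$ and $0<\gamma\le1$, then every set of splits with pairwise distances greater than $\gamma$ has at most $\mathrm e(v+1)(2\mathrm e/\gamma)^v$ members.

**Algorithm 1** Deciding whether a shape fits.

**Input:** a nonempty CI $E$, a shape $P$ with at most $s$ inner nodes, where $s\ge1$, and an integer $N\ge1$.

1. Give each example weight 1. Put $\varepsilon=1/(3N)$ and $\rho=2N(\lfloor\log_2|E|\rfloor+1)$.
2. Repeat $\rho$ times:
   - Let $\mu$ be the distribution proportional to the weights.
   - Greedily compute a maximal $Q\subseteq H_E$ with pairwise distances greater than $\varepsilon/s$.
   - Search all DTs of shape $P$ with splits from $Q$ for one with $\mu$-error at most $\varepsilon$. If there is none, **return no**.
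   - Double the weight of every example that this DT misclassifies.
3. **Return yes**.

*Proof of Theorem 10.* Suppose that $P$ fits $E$, and fix a corresponding DT. In any round, each of its splits is within distance $\varepsilon/s$ of a member of $Q$. Replacing every split by such a member gives a DT of error at most $\varepsilon$. Thus the answer no is correct for every $N$.

Suppose that the answer is yes and $N$ is a bound from Theorem 6. The final total weight is at most
$$|E|(1+\varepsilon)^\rho\le|E|\,2^{\rho/(2N)}.$$
Each example is therefore misclassified in at most $\log_2|E|+\rho/(2N)<\rho/N$ rounds. For any set of at most $N$ examples, the DT of some round classifies all of them correctly. By Theorem 6, $P$ fits $E$.

By Observation 1 and the packing theorem, $|Q|$ is bounded in terms of $s$, $N$ and $\lambda(E)$. Each round examines at most $|Q|^s$ trees, and each weight has at most $\rho+1$ bits. Algorithm 1 thus runs in FPT time.

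To construct a DT, try each split at the root. Use Algorithm 1 to check whether the two subtrees fit their respective examples, accepting empty sets at once. Recurse for the first split that succeeds. We do all this for every shape of size at most $s$ or depth at most $d$. The number and sizes of these shapes are bounded in terms of $sol$.

The invariants need not be known in advance. We run the procedure with $\eta=\lambda=q$ for $q=2,3,\dots$ and verify every tree it constructs. We stop when a tree is correct or when Algorithm 1 has rejected every shape on $E$. Both outcomes are sound for every $q$, and one occurs by the time $q\ge\max\{\eta(E),\lambda(E)\}$. □

The following extends the outlier algorithm of Gahlawat and Zehavi (2024).

**Corollary 11.** *If up to $t$ examples may be misclassified, both problems are FPT parameterized by $sol+\eta(E)+\lambda(E)+t$.*

*Proof.* If $E$ has no DT within the bound, use Theorem 10 to remove examples until a minimal such set remains. Applying Theorem 6 to every admissible shape bounds the size of this set. One of its examples must be misclassified. Branch over these examples, delete the chosen one from $E$, and decrease $t$. □

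### 4.3 The Two Classifications

It remains to pass from individual features to the whole instance. This is the only step that uses the maximum difference.

**Lemma 12.** *If $\eta\le\eta_0$ and $\lambda\le\lambda_0$ for the system of every feature, then*
$$\eta(E)\le2\delta_{\max}\eta_0+2\qquad\text{and}\qquad\lambda(E)<2\delta_{\max}(\lambda_0+1).$$

*Proof.* Consider a hollow star $e_1,\dots,e_m$ in $(E,H_E)$, numbered so that $e_1$ and $e_2$ have different labels in the star. The witnesses $h_3,\dots,h_m$ separate these two examples, so at most $2\delta_{\max}$ features induce them all. For each such feature $f$, the correspondingly labeled values $e_j(f)$ are not realized in $H_f$. By (∗), this is already true for a set $I_f$ of at most $\eta_0$ indices. If $f$ induces $h_i$, then $i\in I_f$. Hence $m-2\le2\delta_{\max}\eta_0$.

All $m+1$ splits of a double ladder separate $a_1$ from $b_1$, so at most $2\delta_{\max}$ features induce them all. Each feature induces at most $\lambda_0+1$ of them. □

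**Theorem 13.** *For a split language $\Gamma$ of finite VC dimension, the following are equivalent:*

1. *$\Gamma$ is tame;*
2. *$\Gamma$ has the Helly property for size;*
3. *$\Gamma$ has the Helly property for depth.*

*If these conditions hold, then* DTS($\Gamma$) *and* DTD($\Gamma$) *are FPT parameterized by $sol+\delta_{\max}$. If they fail, then neither problem is FPT under Hypothesis C, and both are* W[1]*-hard if $\Gamma$ has constructible obstructions.*

*Proof.* Let $\Gamma$ be tame. Lemma 12 and Theorem 10 give the algorithms. In a no-instance, Lemma 12 and Theorem 6 give for each admissible shape a bounded set of examples that it does not fit. The union of these sets proves the Helly property. If $\Gamma$ is not tame, apply Theorem 3. □

We now return to thresholds and vary the parameter. A *table* is a set of unlabeled examples over the same ordered features. Write $X|F$ for the projection of a table $X$ to a set $F$ of features. A function $p$ from tables to natural numbers is *regular* if it satisfies two conditions.

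- **Monotonicity.** It does not increase when examples are deleted, when features are deleted or renamed, or when a feature is replaced by one of its splits, viewed as a Boolean feature.
- **Subadditivity.** For every partition $F_1,F_2$ of the features, $p(X)\le p(X|F_1)+p(X|F_2)$.

The number of features, the maximum domain size and the Hamming diameter are regular, as are sums of regular parameters. The diameter lies between $\delta_{\max}$ and $2\delta_{\max}$.

The crossing difference $\chi$ is also regular. The listed operations create no new crossing families, and a crossing family can be divided according to the features that induce it. Since two thresholds on the same feature never cross, $\chi\le2\delta_{\max}$. There is no converse bound: encoding a taxonomy with one Boolean feature per node gives $\chi\le1$ and arbitrarily large $\delta_{\max}$.

**Theorem 14.** *Let $p$ be regular. If $\chi$ is bounded by a function of $p$, then* DTS *and* DTD *are FPT parameterized by $sol+p$. Otherwise both are* W[1]*-hard parameterized by $sol+p$.*

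In the first case, the dependence of the running time on the parameter is computable whenever the bound on $\chi$ is.

*Proof.* The first statement follows from Observation 1 and Theorem 10.

For the second, there is a constant $p_0$ such that $\chi$ is unbounded on the tables with $p\le p_0$. We use a standard Ramsey argument for unavoidable matrices (compare Ding et al. 1996). Define two tables with $n$ Boolean features:

- $A_n$ consists of $0^n$ and all vectors with exactly one 0.
- $B_n$ consists of all vectors $1^i0^{n-i}$ and $0^i1^{n-i}$ with $0\le i\le n$.

Take a table with $p\le p_0$ and a long sequence of pairwise crossing splits that separate two examples $x$ and $y$. Orient them so that all are 1 on $x$ and 0 on $y$. They are induced by distinct features. For $i<j$, choose examples $u_{ij}$ and $v_{ij}$ on which $(h_i,h_j)$ equals $(1,0)$ and $(0,1)$, respectively.

By Ramsey's theorem for triples, we can pass to a subsequence $h_0,\dots,h_{n+1}$ in which $h_l(u_{ij})$ has a constant value $\alpha$ for $l<i$, a constant value $\beta$ for $i<l<j$, and a constant value $\gamma$ for $l>j$. We can require the same for the $v_{ij}$, with their own constants.

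Consider the vectors of values under $h_1,\dots,h_n$. If $\beta=0$, then $u_{i,n+1}$ gives $\alpha^{i-1}10^{n-i}$. If $\beta=1$, then $u_{0,i}$ gives $1^{i-1}0\gamma^{n-i}$. Together with $x$ and $y$, we therefore obtain all vectors with exactly one 1, all vectors with exactly one 0, or all vectors $1^i0^{n-i}$. The $v_{ij}$ give the same alternatives with $0^i1^{n-i}$ in the last.

After complementing all splits if necessary, monotonicity gives $p(A_n)\le p_0$ or $p(B_n)\le p_0$. One of these inequalities holds for infinitely many $n$, and hence, by monotonicity, for all $n\ge2$.

In $A_n$, labeling $0^n$ with 0 and every other vector with 1 gives a hollow star of order $n+1$. In $B_n$, the $n$ coordinates, preceded by the complement of the last one, form a double ladder of order $n$. So the split systems of $A_{2n}$ and $B_{n+1}$ are $n$-obstructions.

Apply Lemmas 4 and 5 to the family with $p\le p_0$. In the resulting CI, replace each feature by the Boolean coordinates of its values. This preserves the available splits and hence the answer. The projection to each of the $s$ blocks of coordinates has $p\le p_0$. By subadditivity, the whole table has $p\le p_0s=O(k^2)$. We have obtained a parameterized reduction from CLIQUE. □

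## 5 Conclusion

We have characterized the split languages of finite VC dimension for which small decision trees satisfy a Helly theorem. Subject to the complexity assumptions in Theorem 13, these are exactly the languages for which learning is FPT in solution size and maximum difference. For threshold trees, the crossing difference is the most general regular parameter that gives tractability.

The bound in Theorem 6 is a hypergraph Ramsey number, so our algorithm establishes tractability but is not meant to compete with specialized algorithms for thresholds. Finding the true Helly numbers is a natural next step. Two classifications also remain open. One concerns a fixed number of features, where dynamic programming is a further source of tractability (Kobourov et al. 2023). The other concerns parameters that are not subadditive, such as rank-width.
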